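# THE EXTRAGRADIENT ALGORITHM FOR VARIATIONAL INEQUALITIES WITH NONSUMMABLE ERRORS: SHARP BOUNDS AND EXACT CRITERIA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the extragradient algorithm for a solvable variational inequality with an $L$-Lipschitz mapping in a Hilbert space. The steps lie in a compact subinterval of $(0,1/L)$, and the errors are bounded by an arbitrary sequence $\{\Delta_k\}$. For monotone mappings we show that the worst-case squared residual of the $n$th iterate is, up to constant factors,
$$\frac{R^2}{n}+H_n,\qquad H_n=\sum_{i,j=1}^n\frac{\Delta_{n-i}\Delta_{n-j}}{i+j-1},$$
where $R$ bounds the initial distance to a solution. Hence the residuals tend to zero for all monotone problems if and only if $H_n\to0$. All square-summable errors have this property. For pseudo-monotone problems and positive $\Delta_k$, the corresponding condition is summability. In both classes, the iterates with large residuals always have density zero if and only if $\sum_{k<n}\Delta_k=o(\sqrt n)$.

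**Keywords.** Computational error, Extragradient method, Hilbert matrix, Last iterate, Variational inequality.

**2020 Mathematics Subject Classification:** 47H05, 47H14, 65K15.

## 1. Introduction

The extragradient method of Korpelevich [10] is known to tolerate summable errors; see [5, 15, 18]. Zaslavski [22, Theorem 4.1] recently bounded the number of its iterates which fail to be approximate solutions. His theorem assumes summable errors and covers pseudo-monotone mappings. Here we determine exactly how far summability can be relaxed. For monotone mappings we also find the worst-case order of the residual of every iterate, for every sequence of errors.

For exact iterates and monotone mappings, the last residual has worst-case order $n^{-1/2}$. The lower bound is due to Golowich et al. [6]. The upper bound is due to Gorbunov, Loizou and Gidel [7] without constraints and to Cai, Oikonomou and Zheng [2] with constraints; see also [20]. Chen and Yu [3] use the tangent residual of [2] for games with vanishing perturbations. With small bounded errors, some iterate is an approximate solution [21], and regularized algorithms are stable [11].

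The closest estimate to ours is that of Bravo, Cominetti and Pavez-Signé [1] for bounded Krasnosel'skii–Mann orbits of a nonexpansive mapping. For constant steps its error term has order $\sum_{i=1}^n i^{-1/2}\Delta_{n-i}$. Neither nonexpansiveness nor boundedness is available here. Moreover, this sum dominates $\sqrt{H_n}$ and can be unbounded while $H_n\to0$.

Throughout, $X$ is a real Hilbert space, $B(x,r)$ is the closed ball with center $x$ and radius $r$, and $C\subset X$ is nonempty, closed and convex. We use the standard properties of the metric projection.

**Lemma 1.1.** *The projection $P_C$ is nonexpansive. A point $y\in C$ equals $P_C(x)$ if and only if $\langle x-y,z-y\rangle\le0$ for all $z\in C$. In this case $\|z-y\|^2+\|x-y\|^2\le\|z-x\|^2$ for all $z\in C$.*

A mapping $f:X\to X$ is *monotone* on $C$ if $\langle f(x)-f(y),x-y\rangle\ge0$ for $x,y\in C$. It is *pseudo-monotone* on $C$ if, for $x,y\in C$, the inequality $\langle f(y),x-y\rangle\ge0$ implies $\langle f(x),x-y\rangle\ge0$. For $\epsilon\ge0$ put
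$$S_\epsilon=\{x\in C:\ \langle f(x),y-x\rangle\ge-\epsilon\|y-x\|-\epsilon\ \text{ for all }y\in C\}.$$
The solution set of the variational inequality is $S=S_0$.

Fix $L>0$, numbers $\Delta_k\ge0$ and steps $\tau_k$ with
$$0<\tilde\tau\le\tau_k\le\tau_*,\qquad \tau_*L<1. \tag{1.1}$$
A *run* is a pair of sequences $\{x_k\}_{k=0}^\infty,\{y_k\}_{k=0}^\infty\subset X$ such that
$$\|y_k-P_C(x_k-\tau_kf(x_k))\|\le\Delta_k,\qquad \|x_{k+1}-P_C(x_k-\tau_kf(y_k))\|\le\Delta_k. \tag{1.2}$$
The exact step from $x_k$ and the *residual* are
$$\bar y_k=P_C(x_k-\tau_kf(x_k)),\qquad \bar x_{k+1}=P_C(x_k-\tau_kf(\bar y_k)),\qquad r_k=\|x_k-\bar y_k\|.$$
The errors enter our estimates through
$$G_n=\sum_{k=0}^{n-1}\Delta_k,\qquad H_n=\sum_{i,j=1}^n\frac{\Delta_{n-i}\Delta_{n-j}}{i+j-1}.$$

In Sections 2–4 we consider a run and make two assumptions.

**(A1)** $f$ is $L$-Lipschitz on a set containing all the points $x_k,y_k,\bar y_k,\bar x_{k+1}$.

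**(A2)** There is $u_*\in C$ with $\|x_0-u_*\|\le R$ which satisfies the Minty condition
$$\langle f(y),y-u_*\rangle\ge0\quad\text{for all }y\in C. \tag{1.3}$$

If $f$ is pseudo-monotone on $C$, then every $u_*\in S$ satisfies (1.3). The hypotheses of [22, Theorem 4.1] imply (A1) and (A2). Indeed, in the notation of that paper, its estimate (4.18) and its Lemma 2.1 place all the points in (A1) in $B(0,3M_0+M_1+4\Delta+1)$, and one can take $R=2M_0$.

By Lemma 1.1 and (A1),
$$\langle f(\bar y_k),\xi-\bar y_k\rangle\ge-2\tilde\tau^{-1}r_k\|\xi-\bar y_k\|\quad\text{for all }\xi\in C.$$
Thus $r_k\le\epsilon\min\{1,\tilde\tau/2\}$ implies $\bar y_k\in S_\epsilon\cap B(x_k,\epsilon)$. Also, $r_k$ differs by at most $\Delta_k$ from the quantity $\|x_k-y_k\|$ used in [22].

Section 3 extends the counting estimate of [22] to arbitrary errors. Our main result, Theorem 4.1, gives $r_n^2\le K(R^2/n+H_n)$ when $f$ is also continuous and monotone on $C$. Section 5 gives the matching lower bound and shows that pseudo-monotonicity would not suffice. Section 6 contains the resulting criteria.

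## 2. Auxiliary Results

Replacing $f$ by $\tau_*f$ and $\tau_k$ by $\tau_k/\tau_*$ changes neither the run nor the residuals. In this section and in the proofs of Sections 3 and 4 we therefore assume that $\tau_*=1$. Then $L<1$ and $\tilde\tau\le\tau_k\le1$. Put
$$\gamma=1-L^2,\qquad \kappa=5\tilde\tau^{-1}\gamma^{-1/2}.$$
The letter $K$ denotes positive constants which depend only on these normalized values of $\tilde\tau$ and $L$.

For $z\in C$ let $N_C(z)=\{w:\langle w,\xi-z\rangle\le0\text{ for all }\xi\in C\}$ and $A(z)=f(z)+N_C(z)$. If $f$ is continuous and monotone on $C$, then $A$ is maximal monotone [16, Theorem 3]. In that case $I+\tau A$ is onto for each $\tau>0$ [12].

For $k\ge0$ set
$$e_{k+1}=x_{k+1}-\bar x_{k+1},\qquad d_k=\bar y_k-\bar x_{k+1},$$
$$b_k=\tau_k^{-1}(x_k-\bar x_{k+1}),\qquad a_{k+1}=b_k+f(\bar x_{k+1})-f(\bar y_k).$$
Lemma 1.1 gives
$$b_k-f(\bar y_k)\in N_C(\bar x_{k+1}),\qquad a_{k+1}\in A(\bar x_{k+1}), \tag{2.1}$$
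$$\langle x_k-\tau_kf(x_k)-\bar y_k,d_k\rangle\ge0. \tag{2.2}$$

The first lemma goes back to [10].

**Lemma 2.1.** *For each $k\ge0$, $\ \|\bar x_{k+1}-u_*\|^2\le\|x_k-u_*\|^2-\gamma r_k^2$.*

*Proof.* By Lemma 1.1, (1.3) and (2.2),
$$\begin{aligned}
\|\bar x_{k+1}-u_*\|^2-\|x_k-u_*\|^2&\le-\|x_k-\bar x_{k+1}\|^2+2\tau_k\langle f(\bar y_k),u_*-\bar x_{k+1}\rangle\\
&\le-r_k^2-\|d_k\|^2-2\langle x_k-\tau_kf(\bar y_k)-\bar y_k,d_k\rangle\\
&\le-r_k^2-\|d_k\|^2+2Lr_k\|d_k\|\le-\gamma r_k^2.\qquad\square
\end{aligned}$$

**Lemma 2.2.** *For each $k\ge0$,*
$$\|e_{k+1}\|\le2\Delta_k,\qquad \|a_{k+1}-b_k\|\le\|d_k\|\le r_k,\qquad \|a_{k+1}\|\le3\tilde\tau^{-1}r_k.$$
*For each $k\ge1$, $\ r_k\le\|a_k\|+3\|e_k\|$.*

*Proof.* The displayed inequalities follow from (A1), the nonexpansiveness of $P_C$ and the identity $\tau_kb_k=x_k-\bar y_k+d_k$. For $k\ge1$, (2.1) gives $\bar x_k=P_C(\bar x_k+\tau_ka_k-\tau_kf(\bar x_k))$. Hence $\|\bar x_k-\bar y_k\|\le\|a_k\|+2\|e_k\|$, and the last assertion follows. $\square$

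Inequality (2.3) below is a perturbed form of the monotonicity of the tangent residual found in [2]. Inequality (2.4) treats an extragradient step as an approximate proximal step, an idea of [13, 14].

**Lemma 2.3.** *Let $f$ be monotone on $C$ and let $k\ge1$. Then*
$$\|a_{k+1}\|^2+\tfrac\gamma2\|d_k\|^2\le\|a_k\|^2+\kappa^2\|e_k\|^2, \tag{2.3}$$
$$\langle b_k-c,\bar y_k-z\rangle\ge-r_k\|d_k\|\quad\text{for all }z\in C,\ c\in A(z), \tag{2.4}$$
$$\|a_{k+2}\|^2\le\|b_k\|^2+2\tilde\tau^{-1}r_k\|d_k\|+\tilde\tau^{-2}(\|d_k\|+\|d_{k+1}\|+\|e_{k+1}\|)^2. \tag{2.5}$$

*Proof.* Write $\tau=\tau_k$, $d=d_k$, $e=e_k$ and $g=\bar x_k-\bar y_k$, so that $g+d=\bar x_k-\bar x_{k+1}$. From (2.1), (2.2) and the monotonicity of $A$, respectively,
$$\tau\langle a_k-f(\bar x_k),g\rangle\ge0,\qquad \langle g+e-\tau f(x_k),d\rangle\ge0,\qquad \tau\langle f(\bar x_k)-a_{k+1},g+d\rangle\ge0.$$
Adding these inequalities and using (A1), we get
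$$\langle\tau a_{k+1},g+d\rangle\le\langle\tau a_k,g\rangle+\langle g,d\rangle+2\|e\|\|d\|.$$
Moreover, $\|\tau a_{k+1}-g-d\|\le\|e\|+L\|d\|$. Therefore
$$\begin{aligned}
\|\tau a_{k+1}\|^2&=\|\tau a_{k+1}-g-d\|^2+2\langle\tau a_{k+1},g+d\rangle-\|g+d\|^2\\
&\le2\langle\tau a_k,g\rangle-\|g\|^2-\gamma\|d\|^2+6\|e\|\|d\|+\|e\|^2\\
&\le\|\tau a_k\|^2-\tfrac\gamma2\|d\|^2+19\gamma^{-1}\|e\|^2.
\end{aligned}$$
Division by $\tau^2$ gives (2.3).

Let $w=b_k-f(\bar y_k)$. By monotonicity and (2.1),
$$\langle b_k-c,\bar y_k-z\rangle=\langle f(\bar y_k)-c,\bar y_k-z\rangle+\langle w,\bar x_{k+1}-z\rangle+\langle w,d\rangle\ge\langle w,d\rangle.$$
Since $\tau w=(x_k-\tau f(x_k)-\bar y_k)+d+\tau(f(x_k)-f(\bar y_k))$, inequality (2.2) yields $\langle w,d\rangle\ge-r_k\|d\|$. This proves (2.4).

Finally, $\bar y_k-\bar x_{k+2}=\tau_{k+1}a_{k+2}+\zeta$, where
$$\zeta=d_k-e_{k+1}+\tau_{k+1}(b_{k+1}-a_{k+2}),\qquad \|\zeta\|\le\|d_k\|+\|e_{k+1}\|+\|d_{k+1}\|.$$
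Put $v=b_k-a_{k+2}$. Inequality (2.4) with $z=\bar x_{k+2}$ and $c=a_{k+2}$ gives $\langle v,a_{k+2}\rangle\ge-\tilde\tau^{-1}(r_k\|d_k\|+\|v\|\|\zeta\|)$. Hence
$$\|b_k\|^2-\|a_{k+2}\|^2=2\langle v,a_{k+2}\rangle+\|v\|^2\ge-2\tilde\tau^{-1}r_k\|d_k\|-\tilde\tau^{-2}\|\zeta\|^2,$$
and (2.5) follows. $\square$

By (2.3), errors of total size $D$ increase $\|a_k\|^2$ by at most $\kappa^2D^2$. The next lemma improves this to order $D^2/m$ at some point of a block of length about $2m$. The coefficient of $\|a_s\|^2$ is close to one for large $m$, which will allow us to apply the lemma repeatedly. The proof compares the run with a restarted exact orbit, a device also used for stochastic fixed point iterations in [19]. Here the comparison orbit is a proximal one.

**Lemma 2.4.** *Let $f$ be continuous and monotone on $C$, let $s,m\ge1$ be integers, and let $D=\sum_{k=s}^{s+2m}\|e_k\|$. Then there is an integer $t\in[s+m+2,\,s+2m+1]$ such that*
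$$\|a_t\|^2\le(1+Km^{-1/3})\|a_s\|^2+KD^2/m.$$

*Proof.* Shift the indices so that $s=0$. Then $\bar x_0,a_0,e_0$ are defined, and Lemmas 2.2 and 2.3 hold for all $k\ge0$. Set
$$N=2m,\qquad \rho=\|a_0\|,\qquad \Gamma=m^{1/3}\rho+\kappa D.$$

*Step 1: estimates along the run.* For $0\le k\le N$ put
$$\alpha_k=\|a_k\|+\kappa\|e_k\|,\qquad \lambda_k=\alpha_k-\|a_{k+1}\|.$$
By Lemma 2.2 and (2.3),
$$r_k\le\alpha_k,\qquad \lambda_k\ge0,\qquad \|d_k\|^2\le2\gamma^{-1}(\alpha_k^2-\|a_{k+1}\|^2)\le4\gamma^{-1}\alpha_k\lambda_k. \tag{2.6}$$
Induction gives $\alpha_k\le\rho+\kappa D\le\Gamma$, and telescoping gives $\sum_{k=0}^N\lambda_k\le\Gamma$. Consequently,
$$\sum_{k=0}^N\big(\|d_k\|^2+\lambda_k^2+\|e_k\|^2\big)\le K\Gamma^2. \tag{2.7}$$

*Step 2: comparison with a proximal orbit.* Put $z_0=\bar x_0$ and $c_0=a_0$, and define $z_{k+1}\in C$ and $c_{k+1}\in A(z_{k+1})$ by $z_{k+1}+\tau_kc_{k+1}=z_k$. Monotonicity gives $\langle c_k-c_{k+1},c_{k+1}\rangle\ge0$, that is,
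$$\|c_{k+1}\|^2+\|c_{k+1}-c_k\|^2\le\|c_k\|^2. \tag{2.8}$$
In particular, $\|c_k\|\le\rho$. Let $w_k=\bar x_k-z_k$ and $h_k=b_k-c_{k+1}$. Then $w_0=0$ and
$$w_{k+1}+\tau_kh_k=w_k+e_k. \tag{2.9}$$
Set
$$W=\max_{0\le k\le N}\|w_k\|,\qquad Y=\Big(\sum_{k=0}^{N-1}\|h_k\|^2\Big)^{1/2},\qquad E=\sum_{k=0}^{N-1}r_k\|d_k\|.$$

Put $\mu_k=\|h_k\|+\|d_k\|+\lambda_k$. By Lemma 2.2, $\alpha_k=\|a_{k+1}\|+\lambda_k\le\rho+\mu_k$. Hence $\alpha_k\le2\mu_k$ or $\alpha_k\le2\rho$. In either case (2.6) implies
$$r_k\|d_k\|\le2\mu_k\|d_k\|+K\rho^{3/2}\lambda_k^{1/2}.$$
Note that $\rho^{3/2}m^{1/2}\le\Gamma^{3/2}$. By the Cauchy–Schwarz inequality and Step 1,
$$E\le K\Gamma(Y+\Gamma)+K\rho^{3/2}m^{1/2}\Gamma^{1/2}\le K\Gamma(Y+\Gamma). \tag{2.10}$$

By (2.4),
$$\langle h_k,w_{k+1}\rangle=\langle h_k,\bar y_k-z_{k+1}\rangle-\langle h_k,d_k\rangle\ge-r_k\|d_k\|-\|h_k\|\|d_k\|.$$
Taking squared norms in (2.9), we obtain for $k<N$
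$$\|w_{k+1}\|^2+\tilde\tau^2\|h_k\|^2\le\|w_k\|^2+2W\|e_k\|+\|e_k\|^2+2r_k\|d_k\|+2\|h_k\|\|d_k\|.$$
Sum this over initial segments of $\{0,\dots,N-1\}$ and use (2.7) and (2.10). The result is $W^2+Y^2\le K\Gamma(W+Y+\Gamma)$. Thus
$$W+Y\le K\Gamma,\qquad E\le K\Gamma^2. \tag{2.11}$$

*Step 3: a weighted average.* In this step, unmarked sums run over $m\le k\le N-1$. Put
$$\omega_k=N-k\le m,\qquad \Omega=\sum\omega_k\tau_k\ge\tilde\tau m^2/2,\qquad \xi_k=\omega_k\|c_{k+1}-c_k\|.$$
By (2.8), $\|c_{k+1}\|^2\le\rho^2-\sum_{j=m}^k\|c_{j+1}-c_j\|^2$. Since $\sum_{k=j}^{N-1}\omega_k\tau_k\ge\tilde\tau\omega_j^2/2$, it follows that
$$\sum\omega_k\tau_k\|c_{k+1}\|^2\le\Omega\rho^2-\frac{\tilde\tau}2\sum\xi_k^2. \tag{2.12}$$
Let $g_k=\langle c_k,w_k\rangle$, so that $|g_k|\le\rho W$. By (2.9),
$$\tau_k\langle c_{k+1},h_k\rangle=g_k-g_{k+1}+\langle c_{k+1}-c_k,w_k\rangle+\langle c_{k+1},e_k\rangle.$$
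We have $\sum\omega_k(g_k-g_{k+1})=mg_m-\sum_{k=m+1}^Ng_k\le2m\rho W$. Therefore
$$\sum\omega_k\tau_k\langle c_{k+1},h_k\rangle\le m\rho(2W+D)+W\sum\xi_k. \tag{2.13}$$
Expand $\|b_k\|^2=\|c_{k+1}+h_k\|^2$ and use (2.11)–(2.13), together with $2W\xi_k-\tilde\tau\xi_k^2/2\le2W^2/\tilde\tau$. This gives
$$\sum\omega_k\tau_k\|b_k\|^2\le\Omega\rho^2+2m\rho(2W+D)+2mW^2/\tilde\tau+mY^2\le\Omega\rho^2+Km\Gamma^2.$$
By (2.5), (2.7) and (2.11), we then have
$$\sum\omega_k\tau_k\|a_{k+2}\|^2\le\Omega\rho^2+Km\Gamma^2.$$
Hence some $t\in[m+2,2m+1]$ satisfies $\|a_t\|^2\le\rho^2+K\Gamma^2/m$. Since $\Gamma^2/m\le2m^{-1/3}\rho^2+2\kappa^2D^2/m$, the lemma follows. $\square$

**Lemma 2.5.** *For each $n\ge1$,*
$$\max\Big\{\Delta_{n-1},\frac{G_n}{\sqrt{2n}}\Big\}\le\sqrt{H_n}\le\sum_{i=1}^n\frac{\Delta_{n-i}}{\sqrt i}. \tag{2.14}$$
*Changing finitely many $\Delta_k$ does not change $\limsup H_n$. If $\sum\Delta_k^2<\infty$ or $\Delta_k=o(k^{-1/2})$, then $H_n\to0$.*

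*Proof.* Inequality (2.14) follows from $\sqrt{ij}\le i+j-1\le2n$ and from the term $i=j=1$. Next, $\sqrt{H_n}$ is the norm of $\sum_{k<n}\Delta_kt^{n-k-1}$ in $L^2(0,1)$. For fixed $k$ the norm of $t^{n-k-1}$ tends to zero, which proves the second assertion.

For the last assertion we may therefore replace any finite number of errors by zero. It remains to use Hilbert's inequality $H_n\le\pi\sum\Delta_k^2$ [8] in the first case, and (2.14) with $\sum_{i=1}^n(i(n+1-i))^{-1/2}\le4$ in the second. $\square$

## 3. Inexact Iterates Under the Minty Condition

The following theorem counts the iterates with large residuals, with no restriction on the errors. Its proof is a standard quasi-Fejér argument.

**Theorem 3.1.** *Let (1.1), (1.2), (A1) and (A2) hold. Then for each $n\ge1$ and each $\epsilon>0$,*
$$\|x_n-u_*\|^2+(1-\tau_*^2L^2)\sum_{k=0}^{n-1}r_k^2\le(R+2G_n)^2, \tag{3.1}$$
$$\operatorname{Card}(\{k<n:\ r_k+\Delta_k>\epsilon\})\le\frac{(R+3G_n)^2}{(1-\tau_*^2L^2)\epsilon^2}. \tag{3.2}$$

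*Proof.* Let $\Phi_n$ be the square root of the left-hand side of (3.1), so that $\Phi_0\le R$. The triangle inequality in $X\times\mathbb R$ and Lemmas 2.1 and 2.2 give
$$\Phi_{n+1}\le\Big(\|\bar x_{n+1}-u_*\|^2+\gamma\sum_{k=0}^nr_k^2\Big)^{1/2}+\|e_{n+1}\|\le\Phi_n+2\Delta_n.$$
This proves (3.1). Consequently,
$$\Big(\sum_{k<n}(r_k+\Delta_k)^2\Big)^{1/2}\le\gamma^{-1/2}(R+2G_n)+G_n\le\gamma^{-1/2}(R+3G_n),$$
which implies (3.2). $\square$

For summable errors, letting $n\to\infty$ in (3.2) gives the counting estimate of [22, Theorem 4.1] with a smaller constant and without its additive term $n_0$.

## 4. Inexact Iterates for Monotone Mappings

For monotone mappings we can estimate each individual iterate, even when the run is unbounded. We pass from the best iterate to the last one through shrinking windows, in the spirit of the analysis of stochastic gradient descent in [17].

**Theorem 4.1.** *Let (1.1), (1.2), (A1) and (A2) hold, and let $f$ be continuous and monotone on $C$. There is a constant $K$, depending only on $\tilde\tau L$ and $\tau_*L$, such that*
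$$r_n^2\le K\Big(\frac{R^2}{n}+\sum_{i,j=1}^n\frac{\Delta_{n-i}\Delta_{n-j}}{i+j-1}\Big)\quad\text{for all }n\ge1. \tag{4.1}$$
*Moreover, if $1\le p<2$ and $P=(\sum_{k=0}^\infty\Delta_k^p)^{1/p}<\infty$, then for each $\epsilon>0$,*
$$\operatorname{Card}(\{n\ge1:\ r_n>\epsilon\})\le K_p\big((R/\epsilon)^2+(P/\epsilon)^{2p/(2-p)}\big), \tag{4.2}$$
*where $K_p$ depends only on $p$, $\tilde\tau L$ and $\tau_*L$.*

*Proof.* Fix $n\ge1$ and put $T(l)=\sum_{i=1}^l\Delta_{n-i}$ for $1\le l\le n$. By Lemma 2.2,
$$\sum_{k=s}^n\|e_k\|\le2T(n+1-s),\qquad 1\le s\le n. \tag{4.3}$$
By (3.1), some $k<n$ satisfies $r_k^2\le(R+2G_n)^2/(\gamma n)$. Set $s_0=k+1$. Lemma 2.2 and (2.14) give
$$\|a_{s_0}\|^2\le K(R^2/n+H_n). \tag{4.4}$$

Suppose that $s_j\in[1,n]$ has been defined, and put $l_j=n+1-s_j$. If $l_j\le3$, set $J=j$ and stop. Otherwise let $m=\lfloor l_j/4\rfloor$. Then $m\ge l_j/8$ and $s_j+2m+1\le n$. Let $s_{j+1}$ be the integer $t$ given by Lemma 2.4 with $s=s_j$. In view of (4.3),
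$$1\le l_{j+1}\le\tfrac34l_j,\qquad \|a_{s_{j+1}}\|^2\le(1+Kl_j^{-1/3})\|a_{s_j}\|^2+KT(l_j)^2/l_j. \tag{4.5}$$

The process stops after finitely many steps, and $\sum_jl_j^{-1/3}\le\sum_{i\ge0}(3/4)^{i/3}$. Hence the product of the factors $1+Kl_j^{-1/3}$ is bounded independently of $n$. Iterating (4.5), we obtain
$$\|a_{s_J}\|^2\le K\|a_{s_0}\|^2+K\sum_{j<J}T(l_j)^2/l_j.$$
By Lemma 2.2, (2.3) and (4.3),
$$r_n\le\|a_n\|+3\|e_n\|\le\|a_{s_J}\|+2\kappa T(l_J).$$
Since $l_J\le3$, it follows that
$$r_n^2\le K\|a_{s_0}\|^2+K\sum_{j=0}^JT(l_j)^2/l_j. \tag{4.6}$$
By (4.5), for each $M\ge1$ the sum of $1/l_j$ over those $j$ with $l_j\ge M$ is at most $4/M$. Expanding the squares therefore gives
$$\sum_{j=0}^J\frac{T(l_j)^2}{l_j}\le4\sum_{i,i'=1}^n\frac{\Delta_{n-i}\Delta_{n-i'}}{\max\{i,i'\}}\le8H_n.$$
Together with (4.4) and (4.6), this proves (4.1).

For $p=1$, estimate (4.2) follows from (3.2). Let $1<p<2$ and $q=2p/(2-p)$. By the Hardy–Littlewood–Pólya inequality [8, Theorem 381], convolution with $\{i^{-1/2}\}_{i\ge1}$ is bounded from $\ell^p$ to $\ell^q$. Thus (2.14) implies $\sum_nH_n^{q/2}\le K_pP^q$.

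If $r_n>\epsilon$, then (4.1) gives $n<2KR^2/\epsilon^2$ or $H_n>\epsilon^2/(2K)$. By the preceding bound, the second alternative occurs at most $K_p(P/\epsilon)^q$ times, with a larger $K_p$. This proves (4.2). $\square$

## 5. Lower Bounds

In this section $L$ and the steps are arbitrary, subject to (1.1). We first show that a single linear mapping attains (4.1), up to a constant, for all $n$, $R$ and $\{\Delta_k\}$. Slow rotations give the lower bound for exact iterates in [6]. We use one rotation for each time scale. Separate coordinates for separate errors also appear, in a stochastic setting, in [4].

Let $X$ be the space of square-summable complex sequences $x=(x^{(j)})_{j\ge0}$, regarded as a real Hilbert space. Let $C=X$ and
$$f(x)^{(j)}=\mathrm iL2^{-j/2}x^{(j)}. \tag{5.1}$$
This mapping is monotone and $L$-Lipschitz, and $S=\{0\}$.

**Theorem 5.1.** *Let $\Delta_k\ge0$ be arbitrary and put $c=\tilde\tau^2L^2/45$. For the mapping (5.1) the following assertions hold, with $y_k=\bar y_k$ in all the runs.*

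1. *For each $n\ge1$ and $R\ge0$ there is a run with $\|x_0\|=R$ and $r_n^2\ge c(R^2/n+H_n)$.*
2. *There is a run with $\limsup r_n^2\ge c\limsup H_n$.*
3. *For each $N\ge1$ there is a run with $x_0=0$ and $r_n^2\ge cG_N^2/N$ for $N\le n\le2N$.*
4. *If $\limsup G_n/\sqrt n>0$, then there are a run and $\epsilon>0$ for which $\{n:r_n>\epsilon\}$ has upper density at least $1/2$.*

*Proof.* The exact step multiplies the $j$th coordinate by $1-t^2-\mathrm it$, where $t=\tau_kL2^{-j/2}$. The squared modulus of this number is
$$1-t^2+t^4\ge\exp(-t^2)\ge\exp(-2^{-j}).$$
We say that the $k$th error is *assigned to $j$* if $x_{k+1}$ is obtained from $\bar x_{k+1}$ by moving the $j$th coordinate radially outward by $\Delta_k$. If the $k$th error is not assigned, we put $x_{k+1}=\bar x_{k+1}$. For any assignment,
$$|x_n^{(j)}|\ge\exp(-n2^{-j-1})|x_0^{(j)}|+\sum_{\substack{k<n\\ k\text{ assigned to }j}}\exp(-(n-k)2^{-j-1})\Delta_k, \tag{5.2}$$
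$$r_n^2\ge\tilde\tau^2L^2\sum_j2^{-j}|x_n^{(j)}|^2. \tag{5.3}$$

*Assertion 1.* For $k<n$, assign the $k$th error to the index $j$ with $2^j\le n-k<2^{j+1}$. Let $V_j$ be the sum of the errors assigned to $j$, and put $\beta_j=2^{-j/2}V_j$. By (5.2), $|x_n^{(j)}|\ge V_j/\mathrm e$. Since $\sum_{i\in\mathbb Z}2^{-|i|/2}<6$,
$$H_n\le\sum_{j,j'}2^{-\max\{j,j'\}}V_jV_{j'}=\sum_{j,j'}2^{-|j-j'|/2}\beta_j\beta_{j'}\le6\sum_j\beta_j^2.$$
Let $x_0$ have the value $R$ in the coordinate $j$ with $n<2^j\le2n$, and zeros elsewhere. No error is assigned to this coordinate. By (5.2) and (5.3),
$$r_n^2\ge\tilde\tau^2L^2\Big(\frac{R^2}{2\mathrm en}+\frac{H_n}{6\mathrm e^2}\Big)\ge c\Big(\frac{R^2}n+H_n\Big).$$

*Assertion 2.* Let $\eta_\nu$ increase strictly to $\limsup H_n$, and put $n_0=0$. By Lemma 2.5 there is $n_\nu>n_{\nu-1}$ such that $H_{n_\nu}$, computed with $\Delta_k$ replaced by zero for $k<n_{\nu-1}$, exceeds $\eta_\nu$. Assign the errors with $n_{\nu-1}\le k<n_\nu$ as above, with $n=n_\nu$. Earlier errors add only nonnegative terms to (5.2), so $r_{n_\nu}^2\ge c\eta_\nu$.

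*Assertion 3.* Assign all the errors with $k<N$ to the index $j$ with $N\le2^j<2N$. For $N\le n\le2N$, inequality (5.2) gives $|x_n^{(j)}|\ge G_N/\mathrm e$. Now apply (5.3).

*Assertion 4.* Put $N_0=0$. Choose $\eta>0$ and $N_\nu>2N_{\nu-1}$ such that $G_{N_\nu}-G_{2N_{\nu-1}}\ge\eta\sqrt{N_\nu}$. Assign the errors with $2N_{\nu-1}\le k<N_\nu$ as in Assertion 3, with $N=N_\nu$. Then $r_n^2\ge c\eta^2$ whenever $N_\nu\le n\le2N_\nu$ and $\nu\ge1$. $\square$

The exponent $2p/(2-p)$ in (4.2) is also sharp. Take $\Delta_k=PN^{-1/p}$ for $k<N$ and $\Delta_k=0$ otherwise. Assertion 3 gives $N+1$ iterates with $r_n>\epsilon$ whenever $1\le N<(\sqrt cP/\epsilon)^{2p/(2-p)}$.

The next theorem shows that summability cannot be weakened in the class of problems considered in [22], even in the plane.

**Theorem 5.2.** *Let $\Delta_k>0$ and $\sum\Delta_k=\infty$. There are a half-plane $C\subset\mathbb R^2$, an $L$-Lipschitz pseudo-monotone mapping $f$ with $S\ne\emptyset$, and a run such that $\min\{r_k,\|x_k-y_k\|\}\ge\tilde\tau L/4$ for infinitely many $k$.*

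*Proof.* Write points as $(\xi,h)$ and call $h$ the height. Put $C=\{h\ge0\}$, $\delta_k=\min\{\Delta_k,1\}/2$ and
$$\varphi(x)=\tfrac L2\max\Big\{0,\,1-\min_{\nu=1,2,\dots}\|x-(4\nu,2)\|\Big\},\qquad f_0=(0,\varphi).$$
We first construct a run for $f_0$ with exact $y_k$ and errors at most $\delta_k$. The exact step fixes every point of $Z=\{x\in C:\varphi(x)=0\}$. Since $\sum\delta_k=\infty$, the errors can carry the iterates along any finite polygonal path in $Z$ in finitely many steps.

Start at $(4,3)$. On reaching $(4\nu,3)$, put
$$x_{k+1}=x_k-(0,\tau_k\varphi(y_k)+\delta_k)$$
for as long as the height of $x_k$ exceeds $1$. Since $\tau_k\varphi\le1/2$, the projections are inactive, and each step lowers the height by an amount in $[\delta_k,1]$. Hence some iterate of this descent has height in $[3/2,5/2]$, and there $\varphi(x_k)\ge L/4$. The descent ends at a height in $(0,1]$. Then move within $Z$: right to $\xi=4\nu+2$, up to height $3$, and right to $(4\nu+4,3)$. Repeat this for every $\nu$.

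The points $x_k$ and $y_k$ have the same first coordinate $\xi_k$, and $\xi_k\to\infty$. Therefore
$$\eta(\xi)=\inf_k\big(\delta_k/\tau_*+\tfrac L2|\xi-\xi_k|\big)$$
is positive and $L/2$-Lipschitz. Put $f(\xi,h)=(0,\varphi(\xi,h)+\eta(\xi))$. This mapping is $L$-Lipschitz. Its values are positive multiples of $(0,1)$, so it is pseudo-monotone and $S=\{h=0\}$.

At $x_k$ and $y_k$ we have $\tau_k\|f-f_0\|\le\delta_k$. Hence the same sequences satisfy (1.2) for $f$. At the iterate singled out in each descent, $r_k\ge\|x_k-y_k\|=\tau_k\varphi(x_k)\ge\tilde\tau L/4$. $\square$

By Theorem 4.1 and Lemma 2.5, errors $(k+1)^{-\alpha}$ with $\alpha>1/2$ give $r_k\to0$ for monotone problems. The threshold $1/2$ cannot be lowered even in dimension three.

**Theorem 5.3.** *Let $0<\alpha<1/2$ and $\Delta_k=(k+1)^{-\alpha}$. There are a monotone $L$-Lipschitz mapping $f$ on $C=\mathbb R^3$ with $f(0)=0$ and a run such that $r_k\ge\tilde\tau L/21$ for infinitely many $k$.*

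*Proof.* Identify $\mathbb R^3$ with $\mathbb R\times\mathbb C$. We construct a mapping $g$ on a subset of this space such that
$$\langle g(x)-g(x'),x-x'\rangle\ge\|g(x)-g(x')\|^2. \tag{5.4}$$
This inequality says that $2g-I$ is nonexpansive. By Kirszbraun's theorem [9], $g$ then extends to $\mathbb R^3$ with (5.4) preserved, and $f=Lg$ is monotone and $L$-Lipschitz.

Put $g=0$ on the ray $\Lambda=[0,\infty)\times\{0\}$, and let $x_0=0$. The run consists of infinitely many stages, each starting and ending on $\Lambda$. Each stage adds finitely many points to the domain of $g$, and the first component of $g$ is negative at these points.

At the start of a stage, use the errors to move along $\Lambda$, with $y_k=x_k$. At a large time $n$, to be fixed below, we have $x_n=(\xi,0)$ with $\xi\ge n^{1-\alpha}/2$. Put
$$\theta=n^{-\alpha},\quad M=\lceil\theta^{-2}\rceil,\quad \beta=4\theta^2+\mathrm i\theta,\quad \zeta_k=\tau_kL\beta,\quad \mu_k=1-\zeta_k+\zeta_k^2.$$
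For large $n$ we have $\theta\le1/4$ and $M\le n$. Then $|\beta|^2\le2\theta^2$, $\operatorname{Re}\beta\ge2|\beta|^2$ and $\operatorname{Re}\zeta_k\ge2|\zeta_k|^2$. Consequently, $0<|1-\zeta_k|\le1$ and
$$1-5\theta^2\le\operatorname{Re}\mu_k\le|\mu_k|=\frac{|1+\zeta_k^3|}{|1+\zeta_k|}\le1.$$

Let $w_n=0$. For $n\le k<n+M$, obtain $w_{k+1}$ by moving $\mu_kw_k$ radially outward by $\theta/4$, which is at most $\Delta_k/2$. Afterwards move $\mu_kw_k$ radially inward by $\min\{\Delta_k/2,|\mu_kw_k|\}$. The stage ends when $w_k=0$, which happens because $\sum\Delta_k=\infty$. Throughout the stage $|w_k|\le M\theta/4\le1/\theta$, and
$$|w_{n+M}|\ge\frac\theta4\cdot\frac{1-(1-5\theta^2)^M}{5\theta^2}\ge\frac1{21\theta}. \tag{5.5}$$
Set $x_k=(\xi,w_k)$ and $y_k=(\xi,(1-\zeta_k)w_k)$. At those of these points $(\xi,w)$ with $w\ne0$, define $g(\xi,w)=(-\eta,\beta w)$, where $\eta>0$. Then (1.2) holds provided that $\eta\le\Delta_k/2$ throughout the stage.

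It remains to check (5.4) for three kinds of pairs.

- For two new points, it follows from $\operatorname{Re}\beta\ge|\beta|^2$.
- For a new point and a point $(\xi',w')$ added earlier, let $-\eta'$ be the first component of $g(\xi',w')$. If $\eta\le\eta'/2$ and $n$ is large, the left-hand side is at least $\eta'(\xi-\xi')/2-O(n^\alpha)$ and the right-hand side is $O(1)$, uniformly in $\eta$ and in the new point. There are finitely many earlier points and $1-\alpha>\alpha$, so (5.4) holds for all large $n$.
- For a new point $(\xi,w)$ and a point of $\Lambda$, the left-hand side is at least $2|\beta w|^2-\eta\xi$. The right-hand side equals $|\beta w|^2+\eta^2$. Since $w\ne0$, inequality (5.4) holds for small $\eta$.

We therefore choose $n$ large and then $\eta$ small. By (5.5), every stage contains an iterate with $r_{n+M}\ge\tilde\tau L|\beta w_{n+M}|\ge\tilde\tau L/21$. $\square$

## 6. Admissible Errors

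We now combine the upper and lower bounds. Fix $L$ and steps satisfying (1.1). Let $\mathcal P$ be the class of problems $(X,C,f)$ in which $f$ is $L$-Lipschitz on $X$, $S\neq\emptyset$, and every $u_*\in S$ satisfies (1.3). It contains all the solvable pseudo-monotone problems with an $L$-Lipschitz mapping. Let $\mathcal M\subset\mathcal P$ consist of the problems in which $f$ is monotone on $C$.

**Theorem 6.1.** *Let $\{\Delta_k\}_{k=0}^\infty\subset(0,\infty)$.*

1. *The set $\{k:r_k>\epsilon\}$ is finite for every $\epsilon>0$ and every run of every problem in $\mathcal M$ if and only if $H_n\to0$. In particular, this holds if $\sum\Delta_k^2<\infty$ or $\Delta_k=o(k^{-1/2})$.*
2. *The same property holds for $\mathcal P$ if and only if $\sum\Delta_k<\infty$.*
3. *For each of the classes $\mathcal M$ and $\mathcal P$, the set $\{k:r_k>\epsilon\}$ has density zero for every $\epsilon>0$, every problem and every run if and only if $G_n=o(\sqrt n)$.*

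*These assertions remain true if $r_k$ is replaced by $\|x_k-y_k\|$, or if $\mathcal P$ is replaced by its pseudo-monotone members.*

*Proof.* Assertion 1 follows from Theorem 4.1, Theorem 5.1(2) and Lemma 2.5. Assertion 2 follows from (3.2) and Theorem 5.2. Assertion 3 follows from (3.2) and Theorem 5.1(4).

All the counterexamples used here are pseudo-monotone, and their lower bounds also hold for $\|x_k-y_k\|$. The sufficiency statements carry over because $\|x_k-y_k\|\le r_k+\Delta_k$ and $\Delta_k^2\le H_{k+1}$. $\square$

**Remark 6.2.** The three conditions are different. The errors $\Delta_k=1/(k+1)$ are not summable, but $H_n\to0$. If $\Delta_k=1/2$ when $k$ is a power of two and $\Delta_k=2^{-k-1}$ otherwise, then $G_n=O(\log n)$, but $H_n\not\to0$.

The upper bound in (2.14) cannot replace $\sqrt{H_n}$ in Assertion 1 either. Since $\{i^{-1/2}\}\notin\ell^2$, the uniform boundedness principle gives square-summable errors for which that bound is unbounded.

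**Remark 6.3.** Assertion 1 concerns all runs, including unbounded ones. For a bounded run of a problem in $\mathcal M$, the condition $\Delta_k\to0$ already suffices. Indeed, applying (4.1) to the last $m$ steps gives $\limsup r_n^2\le Km^{-1}\sup_k\|x_k-u_*\|^2$ for every $m$.
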